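# An Optimal Approach for Sampling Designs in Two-phase Studies with Nonzero Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a covariate is expensive and the outcome is continuous, it is standard to measure the covariate in the two tails of the outcome. This design is known to be optimal when the effect of the covariate tends to zero. This paper studies fixed nonzero effects. We determine the optimal semiparametric efficiency bound in an arbitrary model as the sampling fraction tends to zero. In regression models with a completeness property, the design problem becomes a classical finite-dimensional one. We then consider linear regression with normal errors and an unspecified covariate distribution. For a large class of non-normal covariates and every nonzero effect, the efficiency of two-tail sampling tends to zero, and two-tail sampling can be infinitely worse than uniform sampling. For the symmetric members of the class, we obtain an asymptotically optimal design and its exact constant. For a normal covariate, the optimal design is unique at every budget. It is nonrandomized unless the covariate explains exactly half of the outcome variance, in which case it is uniform sampling.

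## 1 Introduction

Sequencing, biomarker assays and chart review cost far more than the outcomes that a cohort already holds. A two-phase study therefore uses the inexpensive data to choose a subsample on which to measure the expensive variable. For a continuous outcome, the usual choice is the subjects with the most extreme outcomes or residuals, as in the Exome Sequencing Project (Lin, Zeng and Tang, 2013).

The best sampling rule depends on the model. Wang, Wang and Miao (2023) show that a truncated Neyman rule minimizes the efficiency bound in a locally nonparametric model. They also construct maximin rules that are no worse than uniform sampling for each component of a parameter. Chen and Lumley (2022) and Yang et al. (2025) give related allocations for design-based estimators. Chiba and Morikawa (2026) characterize optimal inclusion probabilities for non-informative surveys in general full-data models.

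For parametric regression with an unspecified covariate distribution, the efficiency bound of a given rule is derived by Robins, Hsieh and Newey (1995) and, for stratified rules, by Breslow, McNeney and Wellner (2003). In general it involves an integral equation. The work closest to ours is Tao, Zeng and Lin (2020). They let the effect of the expensive covariate tend to zero and show that a two-tail design is then optimal for linear regression. Away from the null, designs are mostly compared numerically (e.g., Nam et al., 2026). Allison et al. (1998) give genetic examples in which more extreme selection lowers power.

Two questions remain. Firstly, what is the optimal design when the effect is not negligible? Wang, Wang and Miao (2023) note that the model-based problem is generally infinite-dimensional. Secondly, does the design that is optimal at the null meet their basic requirement of improving on uniform sampling? Our main contributions are as follows.

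- We find the limit of the optimal bound for small sampling fractions in any semiparametric model. Only scores that are invisible in the first phase matter. In many regression models with a nonzero effect these form a finite-dimensional space, and it suffices to sample near as many points as there are regression parameters.
- We show that two tails are not enough for linear regression. Under a tail condition on the covariate, every two-tail rule has vanishing efficiency at every nonzero effect. For symmetric covariates we find the optimal constant and a design with four strata that approaches it. If the covariate density is proportional to $\exp(-|x|^3)$, two-tail sampling is infinitely worse than uniform sampling in the limit.
- For a normal covariate we obtain results at every budget. They include a sharp limit on the gain over uniform sampling and the exact condition under which randomization is optimal.

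The proposed rules use only quantiles of the first-phase outcome. A weighted least squares fit to a few stratum means attains the stated precision.

## 2 Two-phase design and efficiency bound

Let $V$ be observed on all $n$ subjects, and let $U$ be observed when $R=1$, where $P(R=1\mid V,U)=\rho(V)$. The budget constraint is $E[\rho(V)]\le\varpi$, with $\varpi\in(0,1)$. A rule may vanish on part of the sample space. The uniform rule is $\rho_{\rm U}\equiv\varpi$. For square-integrable $f(V,U)$, write $\Pi_f=E[f\mid V]$ and $\sigma_f^2={\rm Var}[f\mid V]$.

Let $\mathcal T$ be the full-data tangent space, a closed linear subspace of the space $L_0^2$ of square-integrable functions with mean zero. A scalar parameter $\theta$ has pathwise derivative $\dot\theta(s)=E[\psi_0s]$, where $\psi_0\in\mathcal T$. Every $\psi\in\psi_0+\mathcal T^\perp$ is called a gradient.

A full-data score $s$ induces the observed score $Rs+(1-R)\Pi_s$, whose variance is
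$$I_\rho(s)={\rm Var}[\Pi_s]+E[\rho\,\sigma_s^2].$$
With the convention $0/0=0$, the semiparametric efficiency bound (van der Vaart, 1998, Chapter 25) and its optimal value are
$$B(\rho)=\sup_{s\in\mathcal T}\frac{\dot\theta(s)^2}{I_\rho(s)},\qquad B^*(\varpi)=\inf_{E\rho\le\varpi}B(\rho).$$
We call $B^*(\varpi)/B(\rho)$ the efficiency of $\rho$. Each score bounds $B(\rho)$ from below, and the following standard inequality bounds it from above.

**Lemma 1.** For every gradient $\psi$, $B(\rho)\le E[\sigma_\psi^2/\rho]+{\rm Var}[\Pi_\psi]$.

In a locally nonparametric model the gradient is unique, and this is the bound that Wang, Wang and Miao (2023) minimize. In a restricted model the best gradient changes with $\rho$. All proofs are in Section S2 of the Supplementary Materials.

## 3 Optimal design in two-phase studies

### 3.1 Reduction to a finite-dimensional problem

The scores that are invisible in the first phase form the space
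$$\mathcal T_0=\{s\in\mathcal T:\ E[s\mid V]=0\}.$$

**Theorem 1.** In any model,
$$\Delta:=\inf_{\psi\ {\rm gradient}}E[\sigma_\psi]=\max\{\dot\theta(s):\ s\in\mathcal T_0,\ \sigma_s\le1\ \text{a.s.}\}.$$
Moreover, $\varpi B^*(\varpi)\ge\Delta^2$ for every $\varpi$, and $\varpi B^*(\varpi)\to\Delta^2$ as $\varpi\to0$.

Consider a parametric model for $Y$ given $(X,Z)$, with $V=(Y,Z)$, $U=X$ and the law of $(X,Z)$ unspecified. Its scores are $c^{\rm T}\dot\ell+g(X,Z)$, where $\dot\ell$ is the parametric score. Call the model *complete* if $E[g(X,Z)\mid V]=0$ implies $g=0$. In that case an element of $\mathcal T_0$ is determined by $c$, so $\dim\mathcal T_0$ is at most the number of parameters. For scalar $X$, completeness holds in normal, Poisson and exponential regression whenever the effect of $X$ is nonzero (Section S1). It fails at the null.

Suppose that $V$ is Euclidean with support $\mathcal V$, and that $\mathcal T_0$ has a basis $S=(S_1,\dots,S_k)^{\rm T}$. Put $b=\dot\theta(S)$ and $M(v)=E[SS^{\rm T}\mid V=v]$. For a probability measure $\xi$ on $\mathcal V$, put $M(\xi)=\int M\,d\xi$ and
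$$B_0(\xi)=\sup_{c\in\mathbb R^k}\frac{(b^{\rm T}c)^2}{c^{\rm T}M(\xi)c}.$$

**Theorem 2.** Suppose that $M(\cdot)$ is continuous on $\mathcal V$.

1. If $0<E\rho\le\varpi$, then $\varpi B(\rho)\ge B_0(\xi_\rho)$, where $\xi_\rho$ is the law of $V$ given $R=1$.
2. For every finitely supported $\xi$, there are rules $\rho_\varpi$ with $E\rho_\varpi=\varpi$, $\xi_{\rho_\varpi}\to\xi$ weakly and $\limsup_{\varpi\to0}\varpi B(\rho_\varpi)\le B_0(\xi)$. The same rules can serve any finite collection of parameters.
3. $\Delta^2=\inf\{B_0(\xi):\ \xi\text{ has at most }k\text{ support points}\}$.

The limiting problem is thus the $c$-optimal design problem of Elfving (1952), in the matrix form of Dette and Holland-Letz (2009) and Sagnol (2011). Part 3 uses their geometric argument. Parts 1 and 2 apply to all components of a parameter at once, so maximin criteria also reduce to functions of $M(\xi)$.

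### 3.2 Optimal design for linear regression

From now on, let
$$Y=\alpha+\beta X+\epsilon,\qquad \epsilon\sim N(0,\nu)\ \text{independent of }X,\qquad\beta\ne0. \tag{1}$$
The parameters $\alpha,\beta,\nu$ and the law of $X$ are unknown, and $0<{\rm Var}[X]<\infty$. We take $V=Y$, $U=X$ and $\theta=\beta$. Example S2 adds inexpensive covariates. Let $f$ be the density of $Y$, and let $\lambda=\beta^2{\rm Var}[X]/\nu$ be the signal-to-noise ratio. All conditions on $X$ below describe the true distribution and do not restrict the model.

Tweedie's formula (see Efron, 2011) explains the results. It states that
$$\alpha+\beta E[X\mid Y=y]=y+\nu f'(y)/f(y). \tag{2}$$
A large first phase supplies $f$. Sampling near $y$ then supplies one linear equation in the three unknowns $\alpha,\beta,\nu$, and equations from extreme $y$ have high leverage. Two tails supply only two equations. A third location determines $\beta$, unless $f'/f$ is affine. The normal exception resembles the one in errors-in-variables regression (Reiersøl, 1950).

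**Theorem 3.** In model (1), $\varpi B^*(\varpi)\to0$ as $\varpi\to0$, unless $\log f(y)=-y^2/(2\nu')+O(|y|)$ as $|y|\to\infty$ for some $\nu'>\nu$.

Outside this exceptional class, the best attainable information per measured subject is unbounded. To compare designs we use a tail condition. A function $u$ is regularly varying with index $r$ if $u(tx)/u(x)\to t^r$ as $x\to\infty$ for every $t>0$.

**Condition 1.** $X$ has density $e^{-\phi}$ on $\mathbb R$, with $\phi$ convex and twice continuously differentiable. The functions $x\mapsto\phi''(\pm x)$ are regularly varying with indices $a_\pm-2$, where $a_\pm>1$ and $a_\pm\ne2$.

Examples are the densities proportional to $\exp\{-(1+x^2)^{a/2}\}$ with $a>1$ and $a\neq2$.

Define $z^\pm(p)$ by $P\{Y>z^+(p)\}=P\{Y<z^-(p)\}=p$. A *two-tail rule* is any rule with $E\rho\le\varpi$ that vanishes between $z^-(\varpi)$ and $z^+(\varpi)$. This covers sampling the most extreme subjects with any split between the tails.

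A *layered rule* has fixed distinct levels $q_1,\dots,q_m\in(0,1)$ and fixed positive proportions $\pi_1,\dots,\pi_m$ that sum to one. For small $\varpi$ it is
$$\rho_{\rm L}(y)=\sum_{l=1}^m\frac{\pi_l}{2}\,\varpi^{1-q_l}\Big[1\{y>z^+(\varpi^{q_l})\}+1\{y<z^-(\varpi^{q_l})\}\Big]. \tag{3}$$
It spends the share $\pi_l$ of the budget at random in the two tails of probability $\varpi^{q_l}$.

**Theorem 4.** Under Condition 1, let $\rho_{\rm L}$ be any layered rule with at least three levels. Uniformly over two-tail rules $\rho_{\rm T}$,
$$B(\rho_{\rm L})/B(\rho_{\rm T})\to0\qquad\text{as }\varpi\to0.$$

For instance, one may use the levels $1/4,1/2,3/4$ in equal proportions, which requires no pilot sample.

Now let $X$ be symmetric about its mean, with $a_+=a_-=a$. Put $\mu=1/a$ if $a<2$ and $\mu=a/\{4(a-1)\}$ if $a>2$. Define
$$K=\max_{0\le q\le1}\frac{|q^\mu-q^{1-\mu}|}{1+q^{1-\mu}},\qquad \pi_*=\frac{q_*^{1-\mu}}{1+q_*^{1-\mu}},$$
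where $q_*\in(0,1)$ is a maximizer. Finally, put $L=\log(1/\varpi)$ and
$$\Gamma_\varpi=\frac{\{E[X\mid Y=z^+(\varpi)]-E[X]\}^2}{{\rm Var}[X\mid Y=z^+(\varpi)]}.$$

**Theorem 5.** Suppose that Condition 1 holds and $X$ is symmetric. As $\varpi\to0$, $\Gamma_\varpi=L^{2\mu+o(1)}$ and the following hold.

1. The optimal bound satisfies $B^*(\varpi)\sim\beta^2/(K^2\varpi\,\Gamma_\varpi)$.
2. For $q\in(0,1)$, the layered rule with levels $(q,qq_*)$ and proportions $(\pi_*,1-\pi_*)$ has efficiency at least $q^{2\mu}-o(1)$.
3. Every two-tail rule has efficiency at most $L^{-2\min(\mu,1-\mu)+o(1)}$. If $a>2$, then
$$\liminf_{\varpi\to0}\frac{B(\rho_{\rm T})}{B(\rho_{\rm U})}\ge\frac{2\lambda}{(a-3)^2},$$
where the right-hand side is infinite for $a=3$.

Letting $q\to1$ slowly in part 2 gives an asymptotically optimal design. Since $\pi_*<1/2$, most of its budget goes to the *inner* layer. For $a=4$, for example, $K=(\sqrt2-1)/2$ and the inner layer receives about $85\%$ of the sample.

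**Remark 1.** The Neyman rule based on $\psi_0$ satisfies $\rho\le C\varpi\sigma_{\psi_0}$ for small $\varpi$. Under Condition 1, the score $S_2$ of Section S2.4 then gives $B(\rho)\ge c/\varpi$ for some $c>0$. Thus this rule, which is optimal in the nonparametric model, also has vanishing efficiency in model (1).

### 3.3 Optimal design for a normal covariate

**Theorem 6.** Suppose that $X$ is normal, and fix $\varpi\in(0,1)$.

1. Every rule within the budget satisfies
$$B(\rho)\ge\frac{\beta^2}{(1+\lambda)^2}\Big(2+\frac2\varpi\Big),\qquad\text{while}\qquad B(\rho_{\rm U})=\frac{\beta^2}{(1+\lambda)^2}\Big(2+\frac{\lambda+\lambda^{-1}}{\varpi}\Big).$$
Hence $B(\rho_{\rm U})/B^*(\varpi)\le(\lambda+\lambda^{-1})/2$. The ratio tends to this value as $\varpi\to0$.
2. An optimal rule exists and is almost surely unique. If $\lambda=1$, it is $\rho_{\rm U}$. If $\lambda\ne1$, it is the indicator of a locally finite union of intervals.
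3. For each $m$ there is a neighborhood of $\lambda=1$ in which every rule within the budget that is the indicator of at most $m$ intervals is strictly worse than $\rho_{\rm U}$.

If $X$ explains $10\%$, $25\%$ or $40\%$ of the variance of $Y$, no rule gains more than a factor of $41/9$, $5/3$ or $13/12$ over uniform sampling. Near $50\%$, selecting the most extreme subjects is strictly worse than uniform sampling, whatever the budget. The number of intervals in the optimal design tends to infinity as $\lambda\to1$.

## 4 Estimation under the proposed sampling rule

Number the $2m$ tails in (3) as $A_1,\dots,A_{2m}$. Let $z_j$ be the endpoint of $A_j$, and let $p_j$ be its share of the budget, which is half of the corresponding $\pi_l$. Smooth the indicator of $A_j$ to
$$h_j(y)=\min\{1,\ L\,{\rm dist}(y,A_j^c)\}.$$
Define
$$\bar y_j=\frac{E[h_jY]}{E[h_j]},\quad \bar w_j=\frac{E[h_j']}{E[h_j]},\quad \bar x_j=\frac{E[h_jX]}{E[h_j]},\quad v_j=\frac{E[h_j(X-\bar x_j)^2]}{E[h_j]}.$$
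Stein's (1981) identity $E[h_j(Y)\epsilon]=\nu E[h_j'(Y)]$ gives an integrated form of (2), valid for every law of $X$:
$$\bar y_j=\alpha+\beta\bar x_j+\nu\bar w_j. \tag{4}$$

Estimate $\bar y_j$ and $\bar w_j$ by ratios of first-phase averages. Estimate $\bar x_j$ and $v_j$ by the weighted mean and variance of $X$, with weights $R_ih_j(Y_i)/\rho_{\rm L}(Y_i)$. Let $\hat\beta$ be the coefficient of $\hat x_j$ in the least squares regression of $\hat y_j$ on $(1,\hat x_j,\hat w_j)$ with weights $p_j/\hat v_j$. This is a grouping estimator in the spirit of Wald (1940), in which $\hat w_j$ corrects for selection on the outcome.

**Theorem 7.** In the setting of Theorem 4 or of part 2 of Theorem 5, fix a sufficiently small $\varpi$. As $n\to\infty$, $\sqrt n(\hat\beta-\beta)\to N(0,\Sigma_\varpi)$ in distribution, with $\Sigma_\varpi\ge B(\rho_{\rm L})$. Both results remain true when $B(\rho_{\rm L})$ is replaced by $\Sigma_\varpi$.

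## 5 Discussion

Optimality at the null does not carry over to nonzero effects. With a large first phase, the error variance becomes confounded with the slope, and a good design must separate them.

The results have limits. Theorems 3–5 let $n\to\infty$ first and then $\varpi\to0$. The rates in Theorem 5 are logarithmic, and we have not measured the loss of two-tail sampling at practical budgets. Theorem 6 and the lower bounds in Theorems 1 and 2 hold at every budget. Condition 1 excludes bounded covariates and tails that are exponential or heavier. Finally, the gains rely on normal errors, so a model-free design is preferable when that assumption is doubtful.

# Supplementary Materials

## S1 Examples

**Example S1 (single-index models).** Let $X$ be scalar, and let the law of $Y$ be a known function of $\eta=\alpha+\beta X+\gamma^{\rm T}Z$, with $\beta\ne0$. Suppose that $E[g(X,Z)\mid Y,Z]=0$. Fix $Z$ and consider the finite signed measure $g\,dP_{X\mid Z}$.

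In a location model whose error has a nonvanishing characteristic function, the Fourier transform of this measure vanishes. In Poisson or exponential regression with rate $e^\eta$, its Laplace transform as a measure in $e^\eta$ vanishes on an interval. In each case $g=0$, so the model is complete. The same argument shows that model (1) is complete.

Let $D=\partial_x\log p(x\mid V)$, evaluated at $x=X$. Suppose that $D$, $ZD$ and $1+XD$ are square-integrable and that integration by parts in $x$ has no boundary terms. Each has conditional mean zero, and each is $\beta$ times a parametric score plus a function of $(X,Z)$. When the model is complete, they therefore span $\mathcal T_0$. For $\theta=\beta$ this gives
$$B_0(\xi)=\beta^2\Big/\min_{c_0,c_1}\int E\big[\{1+(X-c_0-c_1^{\rm T}Z)D\}^2\mid V=v\big]\,d\xi(v).$$

**Example S2 (inexpensive covariates).** Add $\gamma^{\rm T}Z$ to model (1), take $V=(Y,Z)$, and leave the law of $(X,Z)$ unspecified. Suppose that at the truth $X$ is an affine function of $Z$ plus a centered variable $W$ independent of $Z$. The residual is $Y^\circ=Y-E[Y\mid Z]=\beta W+\epsilon$.

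A score of model (1) for $(W,Y^\circ)$ is also a score of the larger model, with the same $\dot\theta$. Its information depends on $\rho$ only through $E[\rho\mid Y^\circ]$. Conversely, averaging a score of the larger model over $Z$, with $(W,\epsilon)$ fixed, gives a score of the smaller model with the same $\dot\theta$. If $\rho$ depends only on $Y^\circ$, Jensen's inequality shows that this does not increase $I_\rho$.

The two models thus have the same $B^*$, and the same bound for rules based on $Y^\circ$. The efficiency comparisons in Theorems 3–6 therefore apply to residual-dependent sampling.

## S2 Technical Details

Throughout, $C$ is a constant that may change between occurrences, and $N$ is standard normal.

### S2.1 Proofs of Lemma 1 and Theorem 1

For a gradient $\psi$ and $s\in\mathcal T$,
$$|\dot\theta(s)|=|E[\psi s]|\le|E[\Pi_\psi\Pi_s]|+E[\sigma_\psi\sigma_s].$$
The Cauchy–Schwarz inequality gives Lemma 1. The display also shows that $\dot\theta(s)\le\Delta$ if $s\in\mathcal T_0$ and $\sigma_s\le1$.

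The map $p(f)=\inf_{g\in\mathcal T^\perp}E[\sigma_{f+g}]$ is a seminorm on $L_0^2$ bounded by the $L^2$ norm, and $p(\psi_0)=\Delta$. By the Hahn–Banach theorem there is $s\in L_0^2$ with $E[s\psi_0]=\Delta$ and $|E[sf]|\le p(f)$ for all $f$. Since $p$ vanishes on $\mathcal T^\perp$ and on functions of $V$, we have $s\in\mathcal T_0$. Taking $f=s1\{\sigma_s>1\}$ gives $E[(\sigma_s^2-\sigma_s)1\{\sigma_s>1\}]\le0$, so $\sigma_s\le1$. This proves the duality.

This score has $I_\rho(s)\le\varpi$ for every rule within the budget, so $\varpi B^*(\varpi)\ge\Delta^2$. Conversely, take a gradient $\psi$ and let $\rho=\min(1,\varpi\sigma_\psi/E\sigma_\psi)$. Lemma 1 gives
$$\varpi B^*(\varpi)\le(E\sigma_\psi)^2+\varpi E[\psi^2].$$
Let $\varpi\to0$, and then take the infimum over $\psi$. ∎

### S2.2 Proof of Theorem 2

Part 1 follows by restricting the supremum defining $B(\rho)$ to $\mathcal T_0$.

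For part 2, first let $p(V)$ have mean one and be bounded above and away from zero. Let $\varpi_n\to0$, and let $s_n\in\mathcal T$ satisfy $I_{\varpi_np}(s_n)=\varpi_n$. Then $\Pi_{s_n}\to0$ in $L^2$ and $E[p\sigma_{s_n}^2]\le1$. The sequence is bounded in $L^2$, and each weak limit point $s$ lies in $\mathcal T_0$ and has $E[ps^2]\le1$. As $\dot\theta$ is weakly continuous,
$$\limsup_{\varpi\to0}\varpi B(\varpi p)\le B_0(p\,dP_V).$$
Now let $\xi$ put mass $\xi_j$ at $v_j$, and take
$$p=\eta+(1-\eta)\sum_j\xi_j1_{O_j}/P(O_j),$$
where $O_j$ is a small ball about $v_j$. Since $M$ is continuous and $E[M(V)]$ is positive definite, small enough balls give $E[pM]\succeq(1-\eta)M(\xi)$. Hence $B_0(p\,dP_V)\le B_0(\xi)/(1-\eta)$ for every parameter. Letting $\eta$ and the radii tend to zero slowly proves part 2.

For part 3, Theorem 1 and continuity give
$$\Delta=\max\{b^{\rm T}c:\ c^{\rm T}M(v)c\le1\text{ for all }v\in\mathcal V\}.$$
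Thus $B_0(\xi)\ge\Delta^2$ for every $\xi$. For the converse we may assume $b\ne0$. The constraint set is the polar of
$$\mathcal E={\rm conv}\{M(v)^{1/2}u:\ v\in\mathcal V,\ \|u\|\le1\},$$
which is a symmetric neighborhood of zero. By the bipolar theorem, $b\in(\Delta+\eta)\mathcal E$ for every $\eta>0$.

Write $b=\sum_jt_jM(v_j)^{1/2}u_j$ with $t_j\ge0$ and $\sum_jt_j\le\Delta+\eta$. A basic solution of the linear program that minimizes $\sum_j t_j$ has at most $k$ nonzero terms. With $\xi_j\propto t_j$, Cauchy–Schwarz gives $(b^{\rm T}c)^2\le(\Delta+\eta)^2c^{\rm T}M(\xi)c$. ∎

### S2.3 Proof of Theorem 3

In all remaining proofs, we change $X$ and $Y$ affinely so that the true values are $\alpha=E[X]=0$ and $\beta=\nu=1$. This divides every bound by $\beta^2$, preserves Condition 1, and gives ${\rm Var}[X]=\lambda$. The scores are
$$s=c_0X\epsilon+c_1\epsilon+c_2(\epsilon^2-1)/2+g(X),\qquad\dot\theta(s)=c_0,$$
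and $\psi_0=X\epsilon/\lambda$. For bounded Lipschitz $h$, integration by parts in $\epsilon$ gives
$$E[\{h(Y)\epsilon-h'(Y)\}s]=E[h(Y)(c_0X+c_1+c_2\epsilon)]. \tag{S1}$$

Put $m(y)=E[X\mid Y=y]$. Then $m'(y)={\rm Var}[X\mid Y=y]>0$ and $(\log f)'(y)=m(y)-y$.

Suppose that $\Delta>0$. By Theorem 1, some $s\in\mathcal T_0$ has $c_0=1$ and $\sigma_s\le1/\Delta$. For this $s$, the left-hand side of (S1) equals $-E[h\,{\rm Cov}(X,s\mid Y)]$. Since $h$ is arbitrary, the function $u(y)=(1-c_2)m(y)+c_2y+c_1$ equals $-{\rm Cov}(X,s\mid Y=y)$ almost everywhere. Cauchy–Schwarz and continuity give
$$m'(y)\ge\Delta^2u(y)^2\qquad\text{for all }y.$$

If $c_2=1$, then $m$ grows at least cubically and $f$ is unbounded, which is impossible. So $c_2\ne1$, and
$$\frac{u'}{1-c_2}\ge\Delta^2u^2-\zeta,\qquad\zeta=\frac{c_2}{c_2-1}\neq 1.$$
If $\Delta^2u^2>|\zeta|$ at some point, this Riccati inequality makes $u$ blow up at a finite $y$ on one side of that point. Hence $\Delta^2u^2\le|\zeta|$ everywhere, and $m(y)=\zeta y+O(1)$.

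If $\zeta=0$, then $u\equiv0$ and $m$ is constant, a contradiction. Since $m$ increases and $f$ is integrable, $0<\zeta<1$. Integration gives $\log f(y)=-(1-\zeta)y^2/2+O(|y|)$. ∎

### S2.4 Auxiliary results under Condition 1

Let $x_y$ be the mode of $X$ given $Y=y$, which solves $x+\phi'(x)=y$. Put
$$w_y=\phi'(x_y)=y-x_y,\qquad\kappa_y=1+\phi''(x_y)\ge1.$$
The derivative in $x$ of the log conditional density is $D=Y-X-\phi'(X)$. Define
$$F_1=1+(X-x_Y)D,\qquad F_2=\{1+\phi''(X)-D^2\}/\kappa_Y.$$
The functions $\phi'$ and $\phi''$ grow polynomially, and $X$ has all moments. Integration by parts shows that $D$, $F_1$ and $F_2$ have mean zero given $Y$.

Direct substitution gives
$$\begin{aligned}
S_1&:=\epsilon-\phi'(X)=D,\\
S_2&:=X\epsilon+1-X\phi'(X)=x_YD+F_1,\\
S_3&:=\{\epsilon^2-1-\phi'(X)^2+\phi''(X)\}/2=w_YD-F_1+\kappa_YF_2/2.
\end{aligned}$$
These are therefore elements of $\mathcal T_0$. For any $\gamma_1$ and $\gamma_2$, the score
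$$s=S_2-\gamma_1S_1-\gamma_2S_3=(x_Y-\gamma_1-\gamma_2w_Y)D+(1+\gamma_2)F_1-\gamma_2\kappa_YF_2/2 \tag{S2}$$
has $\dot\theta(s)=1$. Hence $B(\rho)\ge1/E[\rho s^2]$.

We use the following facts about regularly varying $u$ of index $r$ (Bingham, Goldie and Teugels, 1987, Section 1.5).

- The defining limit is uniform for $t$ in compact subsets of $(0,\infty)$.
- If $r>0$ and $u$ is continuous on $[0,\infty)$, the limit is uniform on $[0,2]$, and $\inf_{y\ge z}u(y)\sim u(z)$.
- If $r>-1$, then $\int_0^xu\sim xu(x)/(r+1)$.
- If $u$ increases and $r>0$, its inverse has index $1/r$.
- If $r'>r$, then $u(y)/u(z)\le C(y/z)^{r'}$ for $y\ge z$ and large $z$.

**Lemma S1.** Given $Y=y$, as $|y|\to\infty$,
$$\big(\sqrt{\kappa_y}(X-x_y),\ D/\sqrt{\kappa_y},\ F_1,\ F_2\big)\to(N,\ -N,\ 1-N^2,\ 1-N^2)$$
in distribution and with all moments. Each moment is bounded over $y\in\mathbb R$.

*Proof.* The variable $T=\sqrt{\kappa_y}(X-x_y)$ has density proportional to $e^{-Q_y}$, where $Q_y(0)=Q_y'(0)=0$ and
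$$Q_y''(t)=\{1+\phi''(x_y+t/\sqrt{\kappa_y})\}/\kappa_y.$$
By regular variation, $Q_y''\to1$ locally uniformly. Convexity then gives $Q_y(t)\ge|t|/4$ for $|t|\ge1$ and large $|y|$.

Also $Q_y''(t)\le C(1+|t|)^C$. This follows from regular variation when $|t|\le|x_y|/2$, and from polynomial growth otherwise. The vector in the lemma equals $(T,-Q_y'(T),1-TQ_y'(T),Q_y''(T)-Q_y'(T)^2)$, so dominated convergence applies. The moments are continuous in $y$, which gives the last claim. ∎

The next lemma concerns the upper tail, with $a=a_+$ and $a_0=\min(a,2)$. Its mirror image holds for the lower tail.

**Lemma S2.**

(a) The functions $x_y$, $w_y$, $\kappa_y$ and $-\log P(Y>y)$ are regularly varying with indices $1/\max(1,a-1)$, $a_0-1$, $(a-2)_+/(a-1)$ and $a_0$. Also $\kappa_y/w_y\to0$. If $a<2$, then $\kappa_y\to1$. If $a>2$, then $x_y\kappa_y/w_y\to a-1$.

(b) For large $z$, given $Y>z$, the overshoot $Y-z$ has density at most $4w_z$. It is stochastically smaller than an exponential variable with rate $w_z/2$.

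(c) For large $z$ and $y\ge z$,
$$\kappa_z/2\le\kappa_y\le C\kappa_z(1+y-z),\quad 0\le x_y-x_z\le2(y-z)/\kappa_z,\quad 0\le w_y-w_z\le y-z.$$

*Proof.* We have $\phi'(x)\sim x\phi''(x)/(a-1)$ and $dx_y/dy=1/\kappa_y$. With the facts listed above, these give (c) and the claims in (a) about $x_y$, $w_y$ and $\kappa_y$.

By (2) and Lemma S1, $-(\log f)'(y)=w_y+O(1)$. For large $z$, this is at least $w_z/2$ on $[z,\infty)$ and at most $2w_z$ on $[z,z+1]$. Hence
$$f(z)/(4w_z)\le P(Y>z)\le2f(z)/w_z,$$
and (b) follows. It also follows that $-\log P(Y>z)\sim\int_0^zw_y\,dy$, which completes (a). ∎

In particular, given $Y>z$, all moments of $Y-z$ and of $\kappa_Y/\kappa_z-1$ tend to zero. Moreover, with $z=z^+(\varpi)$ and $y=z^+(\varpi^q)$, part (a) gives
$$\frac yz\to q^{1/a_0},\qquad\frac{x_y\sqrt{\kappa_y}}{x_z\sqrt{\kappa_z}}\to q^\mu,\qquad\frac{w_y\sqrt{\kappa_y}}{w_z\sqrt{\kappa_z}}\to q^{1-\mu}. \tag{S3}$$
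Lemmas S1 and S2 also give $\Gamma_\varpi\sim x_z^2\kappa_z=L^{2\mu+o(1)}$ and $w_z=o(L)$.

### S2.5 Proofs of Theorems 4, 5 and 7

**Step 1: the estimator.** By Lemma S2(b), $P(h_j<1\mid Y\in A_j)=O(|w_{z_j}|/L)\to0$. By Lemmas S1 and S2, given $Y\in A_j$, the variable $\sqrt{\kappa_{z_j}}(X-x_{z_j})$ converges to $N$ with all moments. Hence, as $\varpi\to0$,
$$E[h_j]\sim P(A_j),\quad\bar x_j=x_{z_j}+o(1),\quad\bar w_j=\bar y_j-\bar x_j=w_{z_j}+o(1),\quad v_j\sim1/\kappa_{z_j}. \tag{S4}$$

Steps 3 and 4 verify that the vectors $(1,\bar x_j,\bar w_j)$ span $\mathbb R^3$ for small $\varpi$. Let $d$ minimize $\sum_jd_j^2v_j/p_j$ subject to
$$\sum_jd_j=0,\qquad\sum_jd_j\bar x_j=1,\qquad\sum_jd_j\bar w_j=0. \tag{S5}$$
By least squares algebra, $\hat\beta-1=\sum_j\hat d_j(\hat y_j-\hat x_j-\hat w_j)$, where $\hat d\to d$ in probability as $n\to\infty$. By (4) and the delta method, $\hat\beta$ is asymptotically linear with influence function $\chi_1-R\chi_2/\rho_{\rm L}$, where
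$$\chi_1=\sum_jd_j\frac{h_j(Y)(Y-\bar x_j)-h_j'(Y)}{E[h_j]},\qquad\chi_2=\sum_jd_j\frac{h_j(Y)(X-\bar x_j)}{E[h_j]}.$$

By (S1) and (S5), $\psi=\chi_1-\chi_2=\sum_jd_j(h_j\epsilon-h_j')/E[h_j]$ is a gradient. Conditioning on $Y$ and applying Lemma 1 gives
$$\Sigma_\varpi\ge{\rm Var}[\Pi_\psi]+E[\sigma_\psi^2/\rho_{\rm L}]\ge B(\rho_{\rm L}).$$

Write $\rho_{\rm L}=\sum_j\rho_j$ with $\rho_j=\varpi p_j1_{A_j}/P(A_j)$. The inequality $(\sum_ju_j)^2/\sum_j\rho_j\le\sum_ju_j^2/\rho_j$ and (S4) give
$$E[\chi_2^2/\rho_{\rm L}]\le\{1+o(1)\}\sum_jd_j^2v_j/(\varpi p_j).$$
Also $E[\chi_1^2]\le L^C\sum_jd_j^2/P(A_j)$. This is negligible in comparison, because $v_j\ge L^{-C}$ and $P(A_j)\ge\varpi^{\max_lq_l}$ with $\max_lq_l<1$. Therefore
$$B(\rho_{\rm L})\le\Sigma_\varpi\le\frac{1+o(1)}{\varpi}\ \min_{d\ \text{satisfying (S5)}}\ \sum_j\frac{d_j^2}{p_j\kappa_{z_j}}. \tag{S6}$$

**Step 2: two-tail rules.** Let $x_\pm,w_\pm,\kappa_\pm$ be the values at $z^\pm=z^\pm(\varpi)$. In (S2), choose $\gamma_1$ and $\gamma_2$ so that $x_\pm=\gamma_1+\gamma_2w_\pm$ for both signs. Then $\gamma_2=(x_+-x_-)/(w_+-w_-)>0$.

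On $\{Y>z^+\}$, Lemma S2(c) gives
$$|x_Y-\gamma_1-\gamma_2w_Y|\le(2/\kappa_++\gamma_2)(Y-z^+).$$
The overshoot tends to zero with all moments. By Lemma S1, in $L^2$ conditionally on $Y>z^+$,
$$s=(1+\gamma_2-\gamma_2\kappa_+/2)F_1+o(1+\gamma_2\kappa_+).$$
The same holds in the lower tail. Each tail has probability $\varpi$, and $E[F_1^2\mid Y]\to2$ uniformly on them. Hence, uniformly over two-tail rules,
$$\frac1{\varpi B(\rho_{\rm T})}\le2\max_\pm\Big(1+\gamma_2-\frac{\gamma_2\kappa_\pm}2\Big)^2+o(1)\max_\pm(1+\gamma_2\kappa_\pm)^2. \tag{S7}$$

**Step 3: Theorem 4.** Put $x_*=\max(x_+,-x_-)$, which tends to infinity. By Lemma S2(a), $\gamma_2\kappa_\pm\le2x_*\kappa_\pm/|w_\pm|=o(x_*)$. So (S7) gives $\varpi x_*^2B(\rho_{\rm T})\to\infty$.

Now take three upper strata of the layered rule. By (S4) and regular variation,
$$(1,\ \bar x_j/x_+,\ \bar w_j/w_+)\to(1,\ t_j,\ t_j^{a_+-1})$$
for distinct $t_j>0$. These limits are linearly independent, because $t^{a_+-1}$ is strictly convex or strictly concave. Thus (S5) has a solution of order $1/x_+$. The lower strata likewise give one of order $1/|x_-|$. By (S6), $\varpi x_*^2\Sigma_\varpi=O(1)$. This proves Theorem 4 and its version in Theorem 7.

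**Step 4: parts 2 and 3 of Theorem 5.** Let the indices $1$ and $2$ denote the upper strata at levels $q$ and $qq_*$. Take
$$d_1=\frac{\bar w_2}{2(\bar x_1\bar w_2-\bar x_2\bar w_1)},\qquad d_2=\frac{-\bar w_1}{2(\bar x_1\bar w_2-\bar x_2\bar w_1)},$$
and give the mirror strata the opposite coefficients. The denominator is nonzero for small $\varpi$, by (S3), (S4) and $\mu\ne1/2$. By symmetry, the spanning condition and (S5) hold.

Substituting (S3) and (S4) in (S6) gives
$$\limsup_{\varpi\to0}\ \varpi\Gamma_\varpi\Sigma_\varpi\le\frac{q_*^{2(1-\mu)}/\pi_*+1/(1-\pi_*)}{q^{2\mu}(q_*^\mu-q_*^{1-\mu})^2}=\frac1{q^{2\mu}K^2}. \tag{S8}$$
Letting $q\to1$ gives the upper bound in part 1. Together with the lower bound of Step 5, (S8) proves part 2 and completes Theorem 7.

For part 3, symmetry gives $\gamma_2=x_+/w_+$ in (S7). If $a<2$, the right-hand side of (S7) is $O(\gamma_2^2)=L^{4\mu-2+o(1)}$. If $a>2$, then $\gamma_2\to0$ and $\gamma_2\kappa_\pm\to a-1$, so it tends to $(a-3)^2/2$. The claims follow from $\varpi B^*(\varpi)\le L^{-2\mu+o(1)}$ and $\varpi B(\rho_{\rm U})\le E[\psi_0^2]=1/\lambda$.

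**Step 5: the lower bound in part 1.** Put $c=1+K$ if $\mu<1/2$, and $c=1-K$ if $\mu>1/2$. The function $q^\mu-q^{1-\mu}$ has constant sign on $[0,1]$, so the definition of $K$ gives
$$|q^\mu-cq^{1-\mu}|\le K\qquad(0\le q\le1).$$
Let $z=z^+(\varpi)$, and use (S2) with $\gamma_1=0$ and $\gamma_2=cx_z/w_z$.

Uniformly for $|y|\le2z$, the last two terms of (S2) have conditional $L^2$ norm $O(1+x_z\kappa_z/w_z)=o(\sqrt{\Gamma_\varpi})$. For the first term, Lemma S1 and uniform convergence of regularly varying functions apply. Together they give, uniformly for $|y|\le2z$,
$$\sigma_s(y)/\sqrt{\Gamma_\varpi}=|q^\mu-cq^{1-\mu}|+o(1),\qquad q=(|y|/z)^{a_0}.$$

Fix $\eta\in(0,1)$. By Lemma S2(a), $P\{|Y|>(1+\eta)z\}\le\varpi^{1+\eta}$ for small $\varpi$. The scores $S_2$ and $S_3$ have all moments, and $\gamma_2\le L^C$. Hölder's inequality therefore gives $E[s^21\{|Y|>(1+\eta)z\}]=o(\varpi)$. For every rule within the budget,
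$$E[\rho s^2]\le\varpi\Gamma_\varpi\{K+C\eta+o(1)\}^2+o(\varpi).$$
Let $\varpi\to0$ and then $\eta\to0$. ∎

### S2.6 Proof of Theorem 6

We first show that a conditional variance can be constant only in a trivial way. The last step of the proof is a rescaling argument of Wiman–Valiron type.

**Lemma S3.** Let $l\in\mathbb R$, and suppose that $E[h(y+N)^2]<\infty$ for all real $y$. Then ${\rm Var}[h(y+N)-lN^2/2]$ is a real-analytic function of $y$. If it is constant, then $h$ is affine almost everywhere.

*Proof.* Write $\mathcal Gf(z)=(2\pi)^{-1/2}\int f(x)e^{-(x-z)^2/2}dx$, and let $H=\mathcal Gh$. Both $H$ and $\mathcal G(h^2)$ are entire. The variance equals $\mathcal G(h^2)-H^2-lH''+l^2/2$, which proves analyticity.

Suppose that it is constant. Then ${\rm Var}[h(y+N)]$ is bounded. By the Hermite expansion, for some constant $c$,
$${\rm Var}[h(y+N)]=\sum_{k\ge1}H^{(k)}(y)^2/k!=lH''(y)+c. \tag{S9}$$
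In particular, $H'$ is bounded on $\mathbb R$. For real $u$, put $h_u=h(u+\cdot)-H(u)$ and $H_u=\mathcal Gh_u$. Then $E[h_u(N)^2]\le C$, and analytic continuation gives
$$H_u^2=\mathcal G(h_u^2)-lH_u''-c\quad\text{on }\mathbb C. \tag{S10}$$

*A first growth bound.* Let
$$\Lambda(v)=1+\sup\{|H_u(it)|:\ u\in\mathbb R,\ |t|\le v\}.$$
Estimating the Gaussian kernel shows that $\mathcal G(h_u^2)$, $H_u'$ and $H_u''$ have modulus at most $C(1+t^2)e^{t^2/2}$ at $it$. So $\Lambda$ is continuous, and (S10) gives $\Lambda(v)\le C(1+v)e^{v^2/4}$.

Also $|H_u(x+it)|\le\Lambda(|t|)+C|x|$. Hence $z\mapsto E[H_u(z+iN)]$ is entire. By the mean value property its transform under $\mathcal G$ is $H_u$, so it is a version of $h_u$.

*Exponential growth.* Fix $w\ge0$. Let $\delta\ge0$ maximize $\Lambda(w+\delta)e^{-3\delta^2/8}$, let $\Lambda_*\ge1$ be the maximum, and put $v=w+\delta$. Then $\Lambda(w+t)\le\Lambda_*e^{3t^2/8}$ for all $t\ge0$. Consequently
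$$|h_u(x+it')|\le C\Lambda_*(1+|x|)\qquad(|t'|\le w).$$

For $|t|\le v$, move the contour in $\mathcal G(h_u^2)(it)$ to a height $t'$ with $|t'|\le w$ and $|t-t'|\le\delta$. This gives
$$|\mathcal G(h_u^2)(it)|\le C\Lambda_*^2e^{\delta^2/2}=C\Lambda(v)^2e^{-\delta^2/4}.$$
We also have $\Lambda\{v+1/(1+\delta)\}\le C\Lambda(v)$. Cauchy's estimate on a circle of radius $1/(1+\delta)$ therefore gives $|H_u''(it)|\le C(1+\delta)^2\Lambda(v)$.

Insert both bounds in (S10), take the supremum, and use $\Lambda(v)\ge e^{3\delta^2/8}$. The result is
$$1\le Ce^{-\delta^2/4}+C(1+\delta)^2e^{-3\delta^2/8}.$$
So $\delta\le\delta_0$ for some $\delta_0>0$ independent of $w$. Hence $\Lambda(w+2\delta_0)\le e^{3\delta_0^2/2}\Lambda(w+\delta_0)$ for all $w\ge0$, and $\Lambda$ grows at most exponentially.

*Conclusion.* Suppose that $F=H'$ is not constant, and let $m(v)=\sup_u|F(u+iv)|$. By Cauchy's estimate, $m$ grows at most exponentially. By the three lines theorem, the even function $\log m$ is convex. Its slope therefore tends to a finite limit $\Omega$, and $\Omega>0$ by Liouville's theorem.

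Bernstein's inequality gives $|F^{(k)}(u+iv)|\le\Omega^km(v)$. Thus (S9) extends to
$$\sum_{k\ge0}F^{(k)}(z)^2/(k+1)!=lF'(z)+c\qquad(z\in\mathbb C).$$
Choose $z_n$ with imaginary part $n$ and $|F(z_n)|\ge m(n)/2$. The functions $F(z_n+\zeta)/F(z_n)$ are locally bounded. Each of their limits has modulus at most $2e^{\Omega\,{\rm Im}\,\zeta}$, so it equals $e^{-i\Omega\zeta}$ by Liouville's theorem.

Divide the last display at $z_n$ by $F(z_n)^2$ and let $n\to\infty$. Dominated convergence gives
$$0=\sum_{k\ge0}\frac{(-\Omega^2)^k}{(k+1)!}=\frac{1-e^{-\Omega^2}}{\Omega^2},$$
a contradiction. So $H$ is affine, and hence so is $h$. ∎

**Part 1.** Following Anderson (1957), we regress $X$ on $Y$. Let $r^2=\lambda/(1+\lambda)$ and $W=Y/\sqrt{1+\lambda}$, and write $X=r^2Y+rN$. Then $W$ and $N$ are independent standard normal variables, and
$$\psi_0=\frac{W^2-N^2+(\lambda^{-1/2}-\lambda^{1/2})WN}{1+\lambda}. \tag{S11}$$
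Every centered polynomial of degree at most two in $(W,N)$ belongs to $\mathcal T$.

The score $s_0=(W^2-1)-(N^2-1)/\varpi$ has $\dot\theta(s_0)=(2+2/\varpi)/(1+\lambda)$ and $I_\rho(s_0)\le2+2/\varpi$. This gives the lower bound. For $\rho_{\rm U}$, the score $\Pi_{\psi_0}+(\psi_0-\Pi_{\psi_0})/\varpi$ attains the bound of Lemma 1 with $\psi=\psi_0$, which gives the stated value.

By completeness, $\mathcal T_0$ is spanned by $N$, $WN$ and $N^2-1$. A score with bounded conditional variance has no $WN$ term. Theorem 1 and (S11) therefore give $\Delta^2=2/(1+\lambda)^2$, which proves the limit.

**Part 2.** The rules within the budget form a weak-star compact convex set. The function $I_\rho(s)$ is affine and continuous in $\rho$, and convex and continuous in $s$. By Sion's (1958) minimax theorem,
$$\max_\rho\inf_{\dot\theta(s)=1}I_\rho(s)=\inf_{\dot\theta(s)=1}J(s),\qquad J(s)=\max_\rho I_\rho(s).$$
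So an optimal rule exists. The function $J$ is convex, continuous and at least $\varpi E[s^2]$, so it has a minimizer $s$. By symmetry we may take $s$ even in $(X,Y)$. When $\lambda=1$, part 1 allows us to take $s=s_0/\dot\theta(s_0)$.

Let $\rho$ be any optimal rule. Then $\rho$ maximizes $E[\rho\sigma_s^2]$, and $s$ minimizes $I_\rho$ subject to $\dot\theta(s)=1$.

The score $s$ is the sum of a multiple of $XY$, a function of $X$ and a quadratic in $Y$. Since $2XY=(rY+N)^2+r^2Y^2-N^2$, we may write
$$s=h(rY+N)-lN^2/2+(\text{a quadratic in }Y).$$
The conditional density of $X$ given $Y=y$ is bounded by a multiple of its marginal density, so Lemma S3 applies. There are two cases.

Suppose first that $\sigma_s^2$ is not constant. It is analytic, so its level sets are discrete. The unique maximizer of $E[\rho\sigma_s^2]$ is then $1\{\sigma_s^2>\tau\}$, with $\tau$ chosen to exhaust the budget. This is the indicator of a locally finite union of intervals.

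Suppose next that $\sigma_s^2$ is constant. By Lemma S3 and evenness, $s=l_1(W^2-1)+l_2(N^2-1)$. The first-order condition for $s$ says that
$$\psi=\{l_1(W^2-1)+\rho\,l_2(N^2-1)\}/J(s)$$
is a gradient. In particular $E[\psi e^{itX}]=0$ for all $t$. Since $X=r(\sqrt\lambda W+N)$, this becomes
$$E\big[(l_1\lambda+l_2\rho)\,e^{itr\sqrt\lambda W}\big]=0\qquad(t\ne0).$$
Hence $l_1\lambda+l_2\rho=0$ almost surely. As $s\ne0$, we have $l_2\ne0$ and $\rho$ is constant. It equals $\varpi$ because it maximizes $E[\rho\sigma_s^2]$.

In this case $\psi$ is a gradient in $\mathcal T$, so $\psi=\psi_0$. Comparison with (S11) gives $\lambda=1$. Conversely, for $\lambda=1$ the chosen $s$ has constant conditional variance. This proves part 2.

**Part 3.** Suppose the claim fails. Then there are $\lambda_n\to1$ and indicators $\rho_n$ of at most $m$ intervals in $W$ that are at least as good as $\rho_{\rm U}$ at $\lambda_n$. Along a subsequence, $\rho_n$ converges almost everywhere to an indicator $\rho$ within the budget.

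By part 2, at $\lambda=1$ some score has $\dot\theta(s)=1$ and $I_\rho(s)<1/B(\rho_{\rm U})$. Polynomials are dense in Gaussian $L^2$, so we may take its component $g(X)$ to be a polynomial. After centering, the same polynomial in $(X,\epsilon)$ is a score at $\lambda_n$ with derivative one. Its information under $\rho_n$ converges to $I_\rho(s)$, and $B(\rho_{\rm U})$ is continuous in $\lambda$. So $\rho_n$ is strictly worse than $\rho_{\rm U}$ for large $n$, a contradiction. ∎
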